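\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vF}{v_{\mathrm F}}
\newcommand{\vL}{v_{\mathrm L}}
\newcommand{\wF}{\omega_{\mathrm F}}
\newcommand{\wL}{\omega_{\mathrm L}}
\newcommand{\VF}{V_{\mathrm F}}
\newcommand{\VL}{V_{\mathrm L}}
\newcommand{\WF}{\Omega_{\mathrm F}}
\newcommand{\WL}{\Omega_{\mathrm L}}
\newcommand{\hF}{h_{\mathrm F}}
\newcommand{\hL}{h_{\mathrm L}}
\newcommand{\HF}{H_{\mathrm F}}
\newcommand{\HL}{H_{\mathrm L}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}

\title{A direct proof of the visibility maintenance theorem\\
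for leader-follower Dubins-like vehicles with box constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper gives a short proof of the theorem of Morbidi, Bullo and Prattichizzo on the \emph{visibility maintenance problem} (VMP). The theorem provides three inequalities on the velocity bounds of two Dubins-like vehicles under which a linear feedback keeps their relative pose in a box, when the box lies ahead of the follower and allows a heading difference of at most $\pi/2$. We write the feedback explicitly and verify it on the nonlinear model, with one estimate for each of the three coordinates. No uncertain linear model and no Fourier-Motzkin elimination are needed. The same estimates cover the whole polytope of gains in the original statement, which turns out to be described by six inequalities.
\end{abstract}

\noindent\textit{Key words:} Visibility maintenance; Nonholonomic vehicles; Invariant sets; Linear feedback; Bounded inputs

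\section{Introduction}

\subsection{Problem description and motivation}

This paper deals with two planar vehicles that drive forward with bounded speeds and turning rates. One of them, the follower, has to keep the relative position and heading of the other, the leader, in a prescribed box, whatever the leader does. The main result of Morbidi, Bullo and Prattichizzo \cite[Theorem~18]{MBP} gives closed-form sufficient conditions for this to be possible with a linear feedback. The conditions are short, but they come out of a long symbolic computation, and the gains are described only implicitly. Our aim is a proof that exhibits the controller and can be checked by hand.

\subsection{Literature review}

In the area of \emph{visibility maintenance}, the closest work is \cite{MBP} itself; its conference and journal versions \cite{MBP08,MBP11} rest on the same reduction. The proof in \cite{MBP} has three stages. The relative dynamics are first embedded in a linear system with six uncertain parameters. Vertex criteria for invariance, which extend those of Blanchini \cite{B90,B91} and rely on Nagumo's theorem \cite{N}, then lead to fourteen parametric inequalities in the gains, input bounds included. Finally, the gains are removed by Fourier-Motzkin elimination, with three sign cases, the first of which produces 35 inequalities. Recent papers treat field-of-view constraints with control barrier functions and online optimization, for different models and constraint sets \cite{San,Van}. We are not aware of a different proof of the theorem of \cite{MBP}.

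In the area of \emph{set invariance}, we borrow two familiar ideas. The first is to test a nonlinear vector field on the faces of a box. This is a special case of Nagumo's theorem; see \cite{B99} for a survey and \cite[Proposition~1]{HJC} for a recent formulation. The second is to specify a feedback by its values at vertices, as in Gutman and Cwikel \cite{GC} for linear systems and in Belta and Habets \cite{BH} for multi-affine systems on rectangles.

\subsection{Original contributions}

We describe the feedback by the inputs that it commands at the corners of the box. In these coordinates, each of the three solvability conditions compares one corner value with one velocity bound, and a controller can be read off at once. Its correctness follows from three estimates (Theorem~\ref{thm:main}). The embedding, the vertex criteria and the elimination are all bypassed. The face test is proved in a few lines, so the only outside tool is existence and uniqueness for differential equations.

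The hypotheses and constants are those of \cite{MBP}, equality cases included, and our set of gains is exactly the polytope defined there (Proposition~\ref{prop:same}). Besides the statement, we take from \cite{MBP} the idea of bounding $\sin\beta$ through the ratio $\sin\beta/\beta$.

\subsection{Organization}

Sect.~\ref{sec:inv} contains the face test and Sect.~\ref{sec:vmp} the proof of the theorem. Sect.~\ref{sec:ext} treats lateral disturbances and a numerical example, and Sect.~\ref{sec:concl} concludes. Statement and equation numbers of \cite{MBP} refer to the arXiv version.

\section{Positive invariance of polytopes}\label{sec:inv}

Consider a bounded polytope and its faces,
\[
\cS=\{s\in\mathbb R^n:\ g_h^Ts\le1,\ h=1,\dots,r\},\qquad
\cS_h=\{s\in\cS:\ g_h^Ts=1\},
\]
together with the system
\begin{equation}\label{eq:gen}
\dot s=f(s,w(t)).
\end{equation}
Here $f$ is continuously differentiable on $\mathbb R^n\times\mathbb R^l$, and $w$ is any measurable signal with values in a compact set $\mathcal W$. Solutions are absolutely continuous and satisfy the equation almost everywhere. We call $\cS$ \emph{positively invariant} if, for every such $w$, each solution starting in $\cS$ exists and lies in $\cS$ for all $t\ge0$. The next lemma is classical, as is the device of composing the vector field with a retraction.

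\begin{lemma}[Face test]\label{lem:face}
If $g_h^Tf(s,w)\le0$ for all $h$, all $s\in\cS_h$ and all $w\in\mathcal W$, then $\cS$ is positively invariant for \eqref{eq:gen}.
\end{lemma}

\begin{proof}
Put $\psi(z)=\max\{1,g_1^Tz,\dots,g_r^Tz\}$, so that $z/\psi(z)\in\cS$ for every $z$. The equation
\[
\dot z=f\big(z/\psi(z),w(t)\big),\qquad z(0)=s(0)\in\cS,
\]
has a bounded right-hand side that is locally Lipschitz in $z$, hence a Lipschitz solution on $[0,\infty)$. For almost every $t$, the derivative of $\psi(z(t))$ equals that of a term attaining the maximum, since their difference has a minimum at $t$. It is therefore either $0$, or $g_h^Tf(z/\psi(z),w)$ with $z/\psi(z)\in\cS_h$, and in both cases it is nonpositive. Thus $\psi(z(t))\equiv1$. So $z$ stays in $\cS$ and solves \eqref{eq:gen}, and $s=z$ by uniqueness.
\end{proof}

The lemma also yields the general vertex criterion \cite[Theorem~10]{MBP}. We record this for completeness and will not use it.

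\begin{corollary}[Vertex criterion]
Let $\mathcal Q$ and $\mathcal D$ be compact convex polytopes, and let the matrices $F(q)$ and $E(q)$ be affine in $q$. Then $\cS$ is positively invariant for $\dot s=F(q)s+E(q)\delta$, $(q,\delta)\in\mathcal Q\times\mathcal D$, if and only if, for all vertices $s$, $q$, $\delta$ of $\cS$, $\mathcal Q$, $\mathcal D$, the vector $F(q)s+E(q)\delta$ lies in the tangent cone $\{z:\ g_h^Tz\le0\text{ whenever }s\in\cS_h\}$.
\end{corollary}

\begin{proof}
For necessity, start at the vertex $s$, hold $q$ and $\delta$ constant, and differentiate the active constraints at $t=0$. For sufficiency, $g_h^T(F(q)s+E(q)\delta)$ is affine in each of $s$, $q$, $\delta$ separately. Its maximum on $\cS_h\times\mathcal Q\times\mathcal D$ is thus attained at a triple of vertices, and Lemma~\ref{lem:face} applies.
\end{proof}

\section{The visibility maintenance problem}\label{sec:vmp}

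\subsection{Modeling}

The leader L and the follower F are unicycles with forward speeds $1+\vL$, $1+\vF$ and turning rates $\wL$, $\wF$. Let $(d+x,y)$ be the position of L in the frame of F, where $d$ is a fixed offset, and let $\beta$ be the heading of L minus that of F. The state $s=(x,y,\beta)^T$ obeys \cite[(18)]{MBP}
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x&=(1+\vL)\cos\beta-1-\vF+y\,\wF,\\
\dot y&=(1+\vL)\sin\beta-(d+x)\,\wF,\\
\dot\beta&=\wL-\wF.
\end{aligned}
\end{equation}
The control is $u=(\vF,\wF)^T$ and the disturbance is $\delta=(\vL,\wL)^T$.

\subsection{Problem statement}

\begin{assumption}\label{ass}
The visibility, control and disturbance sets are
\[
\cS=[-a,a]^2\times[-b,b],\qquad
\mathcal U=[-\VF,\VF]\times[-\WF,\WF],\qquad
\mathcal D=[-\VL,\VL]\times[-\WL,\WL],
\]
where $0<a<d$, $\ 0<b\le\pi/2$, $\ \VF,\VL\in(0,1)$ and $\WF,\WL>0$.
\end{assumption}

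\begin{problem}[VMP]
Find a feedback under which the solution of \eqref{eq:model} satisfies $s(t)\in\cS$ and $u(t)\in\mathcal U$ for all $t\ge0$, for every $s(0)\in\cS$ and every measurable $\delta$ with values in $\mathcal D$.
\end{problem}

\subsection{Solution method}

Define the constants
\begin{equation}\label{eq:const}
m=\frac{(1-\VL)\sin b}{d+a},\qquad
M=\frac{b+\VL\sin b}{d-a},\qquad
c=\VL+1-\cos b,
\end{equation}
and note that $0<m<M$. When $\beta=b$, the turning rate that keeps $y$ constant always lies between $m$ and $M$. This suggests turning at rate $M$ at the corner $(y,\beta)=(a,b)$ and at rate $m$ at the corner $(-a,b)$. Accordingly, we describe the feedback
\begin{equation}\label{eq:K}
u=Ks,\qquad K=\begin{bmatrix}k_{11}&0&0\\0&k_{22}&k_{23}\end{bmatrix},
\end{equation}
by the value $G$ of $\vF$ at $x=a$ and the values $P$, $N$ of $\wF$ at those two corners:
\[
G=ak_{11},\qquad P=bk_{23}+ak_{22},\qquad N=bk_{23}-ak_{22}.
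\]
Let $\cK$ be the polytope of gains $(k_{11},k_{22},k_{23})$ for which
\begin{equation}\label{eq:six}
\WL\le N\le m,\qquad M\le P\le\WF,\qquad c+aP\le G\le\VF.
\end{equation}

\begin{theorem}[Solvability of the VMP]\label{thm:main}
Let Assumption~\ref{ass} hold, and suppose that
\begin{equation}\label{eq:cond}
\begin{gathered}
\VF\ge\VL\Big(1+\frac{a\sin b}{d-a}\Big)+1-\cos b+\frac{ab}{d-a},\\
\WL\le\frac{(1-\VL)\sin b}{d+a},\qquad
\frac{\VL\sin b+b}{d-a}\le\WF.
\end{gathered}
\end{equation}
Then $\cK$ contains the gain
\begin{equation}\label{eq:gain}
k_{11}=\frac{\VF}{a},\qquad k_{22}=\frac{M-m}{2a},\qquad k_{23}=\frac{M+m}{2b},
\end{equation}
and the feedback \eqref{eq:K} solves the VMP for every gain in $\cK$.
\end{theorem}

\begin{proof}
Conditions \eqref{eq:cond} read $c+aM\le\VF$, $\WL\le m$ and $M\le\WF$. The gain \eqref{eq:gain} has $(G,P,N)=(\VF,M,m)$, so it belongs to $\cK$.

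Take any gain in $\cK$. Since $0<N<P$, both $k_{22}$ and $k_{23}$ are positive. Hence $|\wF|\le P\le\WF$ and $|\vF|\le G\le\VF$ on $\cS$. By Lemma~\ref{lem:face}, it remains to check the faces. The closed loop is unchanged when $y$, $\beta$ and $\wL$ all change sign, so the faces $\beta=-b$ and $y=-a$ can be skipped.

\smallskip
\emph{Faces $x=\pm a$.} Here $\vF=\pm G$, and $\pm\dot x\le0$ because
\[
|\dot x+\vF|=|\vL\cos\beta-(1-\cos\beta)+y\,\wF|\le c+aP\le G.
\]

\emph{Face $\beta=b$.} Here $\wF\ge bk_{23}-ak_{22}=N\ge\WL$, so $\dot\beta\le0$.

\smallskip
\emph{Face $y=a$.} Write $\beta=(\lambda-\mu)b$ with $\lambda,\mu\ge0$ and $\lambda+\mu=1$, so that $\wF=\lambda P-\mu N$. Since $\sin t/t$ decreases on $(0,\pi/2]$, we have $\sin\beta=(\lambda-\mu)\sigma$ for some $\sigma\in[\sin b,\,b]$. Using also $|\sin\beta|\le\sin b$, we get
\begin{equation}\label{eq:key}
\begin{aligned}
(1+\vL)\sin\beta&\le\lambda b-\mu\sin b+\VL\sin b\\
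&=\lambda(d-a)M-\mu(d+a)m\ \le\ (d+x)(\lambda P-\mu N),
\end{aligned}
\end{equation}
that is, $\dot y\le0$.
\end{proof}

The statement in \cite{MBP} also places the gains in a polytope, given by the inequalities (30)--(31) of that paper. We check that this polytope is $\cK$. After multiplication by $a$ or $b$, those inequalities are
\begin{gather}
G\ge\VL+|bq_2+q_4P|,\qquad G\ge\VL+|bq_2+q_4N|,\label{eq:o1}\\
(d+q_3)P\ge b(1+q_1)+\VL\sin b,\qquad (d+q_3)N\le b(1+q_1)-\VL\sin b,\label{eq:o2}\\
P\ge\WL,\qquad N\ge\WL,\qquad |G|\le\VF,\qquad |P|\le\WF,\qquad |N|\le\WF.\label{eq:o3}
\end{gather}
Line \eqref{eq:o1} collects rows 1, 8, 3 and 7 of (30), line \eqref{eq:o2} rows 2 and 4, and line \eqref{eq:o3} rows 5 and 6 together with (31). They are imposed for all parameters with
\begin{equation}\label{eq:Q}
\sin b\le b(1+q_1)\le b,\qquad |bq_2|\le1-\cos b,\qquad |q_3|\le a,\qquad |q_4|\le a.
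\end{equation}

\begin{proposition}[The polytope of gains]\label{prop:same}
Under Assumption~\ref{ass}, a gain satisfies \eqref{eq:o1}--\eqref{eq:o3} for all $q$ in \eqref{eq:Q} if and only if it satisfies \eqref{eq:six}.
\end{proposition}

\begin{proof}
In \eqref{eq:o2}, the factor $d+q_3$ and both right-hand sides are positive. So \eqref{eq:o2} holds for all $q$ exactly when $P\ge M$ and $N\le m$. Either system therefore implies $0<\WL\le N<P$. Given this, \eqref{eq:o1} holds for all $q$ exactly when $G\ge c+aP$, and then \eqref{eq:o3} reduces to $N\ge\WL$, $P\le\WF$ and $G\le\VF$.
\end{proof}

Theorem~\ref{thm:main} and Proposition~\ref{prop:same} together give all of \cite[Theorem~18]{MBP}.

\begin{remark}
The six inequalities \eqref{eq:six} replace the 392 counted in \cite{MBP}. They imply \eqref{eq:cond}, so $\cK$ is nonempty if and only if \eqref{eq:cond} holds. We do not claim that \eqref{eq:cond} is necessary for the nonlinear VMP.
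\end{remark}

\begin{remark}[One gain for all parameters]
In \cite{MBP}, the gains are eliminated with $q$ held fixed, and the worst $q$ is selected afterwards. Such an elimination, taken alone, provides a gain for each $q$, whereas the theorem needs one gain for all $q$. Formula \eqref{eq:gain} supplies it.
\end{remark}

\section{Extensions and applications}\label{sec:ext}

\subsection{Bounded lateral disturbances}

Suppose that the vehicles also drift sideways, with measurable velocities $|\hF|\le\HF$ and $|\hL|\le\HL$. In \eqref{eq:model}, this adds $-\hL\sin\beta$ to $\dot x$ and $\hL\cos\beta-\hF$ to $\dot y$. A change of constants recovers \cite[Corollary~20]{MBP}.

\begin{corollary}[VMP with lateral drift]
Let Assumption~\ref{ass} hold, let $H=\HF+\HL$, and put
\[
m'=m-\frac{H}{d+a},\qquad M'=M+\frac{H}{d-a},\qquad c'=c+\HL\sin b.
\]
If $c'+aM'\le\VF$, $\WL\le m'$ and $M'\le\WF$, then the gain \eqref{eq:gain}, with $m'$ and $M'$ in place of $m$ and $M$, solves the VMP for every such drift.
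\end{corollary}

\begin{proof}
We have $0<\WL\le m'<M'$. Repeat the proof of Theorem~\ref{thm:main} with the primed constants, letting the symmetry reverse $\hF$ and $\hL$ as well. The new term in $\dot x$ has modulus at most $c'-c$. The new term in $\dot y$ is at most $H$, which is the amount by which $\lambda(d-a)M-\mu(d+a)m$ increases in \eqref{eq:key}.
\end{proof}

\subsection{A numerical example}

The basic scenario of \cite[Sect.~5.1]{MBP} has $a=0.4$, $b=\pi/4$, $d=2$, $\VL=0.1$, $\WL=\pi/15$, $\VF=0.9$ and $\WF=\pi/3$. To three decimals, \eqref{eq:six} becomes
\[
0.209\le N\le0.265,\qquad 0.535\le P\le1.047,\qquad 0.393+0.4P\le G\le0.9,
\]
and \eqref{eq:gain} gives $(k_{11},k_{22},k_{23})\approx(2.25,\,0.337,\,0.509)$. The minimum-norm gain $(1.5173,\,0.3707,\,0.4925)$ reported in \cite{MBP} has $(G,P,N)\approx(0.607,\,0.535,\,0.239)$. Up to rounding, it lies on the edge $P=M$, $G=c+aM$ of $\cK$, where $k_{11}$ is smallest.

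\section{Conclusions and future work}\label{sec:concl}

For the box constraints of Assumption~\ref{ass}, the sufficient conditions of \cite{MBP} follow from an explicit feedback and three estimates on the nonlinear dynamics. The argument covers every gain in the original polytope and, with modified constants, bounded lateral drift. It uses the rectangular shape of the visibility set. It would be interesting to know whether corner values lead to equally simple controllers for the sector-shaped footprints of directional cameras.

\end{document}
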